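# How far beyond bilinear: sharp orders for the controllability of analytic finite-level quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controllable $N$-level quantum system whose Hamiltonian depends analytically on a single control, and let $d$ be the largest multiplicity of an energy level of the free Hamiltonian. We show that the Taylor expansion about any static bias outside a discrete set can be cut, without losing controllability, at an order that depends only on $d$. For real symmetric Hamiltonians this order is $d$, except that it is $4$ when $d=3$. For Hermitian Hamiltonians it is $d+2$, except that it is $2$ when $d=1$. All these orders are optimal for density matrix controllability. The same number of generic field values, together with the value $0$, suffices to control the untruncated system.

**Contents.** 1. Background on non-linear couplings. 2. Background on rank criteria and restricted controls. 3. Criteria for truncated expansions. 4. Applications to finite-level systems.

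## 1. Background on non-linear couplings

A molecule in a weak electric field is described by its dipole moment, which leads to a bilinear control system. Stronger fields also polarize the molecule, and the Hamiltonian acquires quadratic and higher terms in the amplitude. Such models have been studied in finite dimension [6, 12] and in infinite dimension [3, 10].

Turinici [12] proved that, for controllability in finite dimension, the successive powers of one amplitude are as good as independent controls. Each new term of the expansion may therefore enlarge the attainable set. This raises a question: *how many terms can really be needed?*

At a prescribed point there is no bound, since the change of variable $\epsilon\mapsto\epsilon^{2n+1}$ postpones all couplings to high order. The expansion can, however, be made about a static bias $b$. We show that for analytic Hamiltonians and generic $b$, the order needed is bounded independently of the dimension and of the number of coupling operators. The bound depends only on the largest multiplicity $d$ of an energy level, and its optimal value $\omega$ is the following.

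| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| real symmetric Hamiltonians | $1$ | $2$ | $4$ | $d$ |
| Hermitian Hamiltonians | $2$ | $4$ | $5$ | $d+2$ |

For instance, a controllable real system with simple levels has a controllable *bilinear* approximation at a generic bias. For complex systems with simple levels, the quadratic term may be needed, but no further term is.

## 2. Background on rank criteria and restricted controls

Let $V$ be an open interval containing $0$, and let $N\ge2$. We consider
$$H(\epsilon)=H_0+F_1(\epsilon)\mu_1+\dots+F_L(\epsilon)\mu_L,\qquad \epsilon\in V. \tag{2.1}$$
Here $H_0,\mu_1,\dots,\mu_L$ are Hermitian $N\times N$ matrices, and the $F_k:V\to\mathbb R$ are analytic with $F_k(0)=0$. Every analytic family of Hermitian matrices has this form.

We call $H$ *real* if all the $H(\epsilon)$ are real symmetric. The *degeneracy* of a Hermitian matrix is the largest multiplicity of its eigenvalues. Throughout, $d$ is the degeneracy of $H_0$. The number $\omega$ is read from the first row of the table if $H$ is real, and from the second row otherwise.

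The wave function and the density matrix evolve by
$$i\dot c=H(\epsilon(t))c,\qquad i\dot\rho=[H(\epsilon(t)),\rho],$$
with piecewise constant controls. The system is *wave function controllable* if any unit vector can be steered to any other. It is *density matrix controllable* if any density matrix can be steered to any unitarily equivalent one.

Removing the trace of $H$ changes only a global phase and affects neither property [1]. We therefore take $H$ traceless, and write $\mathcal L\subset su(N)$ for the Lie algebra generated by all the $iH(\epsilon)$.

### 2.1. Rank criteria

The following result builds on the work of Jurdjevic and Sussmann [7].

**Theorem 2.1** ([12]). *Let $G$ be a compact connected Lie group with Lie algebra $\mathfrak g$. Let $B_1,\dots,B_L\in\mathfrak g$, and let $F_1,\dots,F_L$ be linearly independent real functions on an arbitrary set. The system $\dot x=\sum_kF_k(\epsilon)B_k\,x$ is exactly controllable by piecewise constant controls if and only if the $B_k$ generate $\mathfrak g$.*

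Equivalently, the values $\sum_kF_k(\epsilon)B_k$ must generate $\mathfrak g$. In this form no independence is required. For quantum systems one obtains the following.

**Theorem 2.2** ([1, 12]). *Density matrix controllability holds if and only if $\mathcal L=su(N)$. Wave function controllability holds if and only if the connected group with Lie algebra $\mathcal L$ is transitive on the unit sphere. The same statements hold for any restricted set of control values, with the Lie algebra that these values generate.*

The *truncation of order $k$ at the bias $b$* is the system with Hamiltonian
$$H(b)+uH'(b)+\dots+\frac{u^k}{k!}H^{(k)}(b),$$
where the control $u$ ranges over an open interval. Its Lie algebra is generated by $iH(b),\dots,iH^{(k)}(b)$.

### 2.2. Restricted controls

The proof of Theorem 2.1 uses $L+1$ control values for (2.1). For arbitrary generating sets of a compact group, bounds on the size of a generating subset are given in [4, 5]. These bounds necessarily grow with the dimension.

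The closest dimension-free results assume spectral conditions. Boussaïd, Caponigro and Chambrion [3, Theorem 2] treat quadratic dependence on the field. They obtain approximate controllability with values in $\{0,\delta\}$, for almost every $\delta>0$, when the levels are simple and are connected by transitions whose frequencies are not repeated in the spectrum. Liang et al. [9] show that one of two inputs can be frozen at almost any value, provided that the spectrum is weakly conically connected with rationally unrelated germs.

Both results also cover infinite dimensional systems, which we do not treat. In finite dimension, we know of no earlier result of this kind that starts from controllability alone and allows arbitrary resonances and degeneracies. The next section provides one.

## 3. Criteria for truncated expansions

A property holds *generically* if it holds outside the zero set of a nonzero analytic function. The exceptional set then has measure zero, and in one variable it is discrete. By analyticity, the values of $H$ on $V$, its values on any open subinterval, and its derivatives at any one point all span the same space.

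We first treat a nondegenerate situation on a general compact group, where the argument is short, and then turn to arbitrary degeneracy. Both proofs use the classical principle that a semisimple subalgebra can move only by conjugation (Richardson [11]). For algebras generated by spectral projections, this is Kato's adiabatic transport [8].

### 3.1. Moving subalgebras

**Lemma 3.1.** *Let finitely many elements of a finite dimensional Lie or associative algebra depend analytically on a parameter $s$ in a connected open subset of $\mathbb R^n$. The subalgebra that they generate has its maximal dimension generically. Near any point where this dimension is attained, fixed monomials in the generators form a basis.*

*Proof.* At a point of maximal dimension, choose monomials that form a basis. Their Gram determinant is analytic and does not vanish at that point. ∎

Now let $s$ be a real parameter, and let $\mathcal A(s)$ be such a family of subalgebras, of constant dimension. We use two settings:

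- Lie subalgebras of a compact semisimple Lie algebra, with minus the Killing form as scalar product;
- unital algebras of matrices that are stable under the adjoint, with scalar product $\operatorname{Re}\operatorname{Tr}(A^\dagger B)$.

Let $\pi_s$ be the orthogonal projection onto $\mathcal A(s)^\perp$. For a smooth function $Y$ with $Y(s)\in\mathcal A(s)$, put
$$D_s(Y(s))=\pi_sY'(s). \tag{3.1}$$
If $Y=\sum c_lw_l$ in a local basis, the right side is $\sum c_l(s)\pi_sw_l'(s)$. Hence $D_s$ is a well-defined linear map from $\mathcal A(s)$ to $\mathcal A(s)^\perp$.

The map $D_s$ satisfies the Leibniz rule, because $\pi_s$ commutes with brackets (respectively, products) with elements of $\mathcal A(s)$. If $D_s=0$ on an interval, then the $w_l'$ are smooth combinations of the $w_l$, so $\mathcal A(s)$ is constant there.

**Lemma 3.2.** *Let $\theta$ be an automorphism of a compact semisimple Lie algebra $\mathfrak g$. Let $Z_0,\dots,Z_k$ be analytic functions from an interval to $\mathfrak g$, generating subalgebras $\mathfrak h(s)$ of constant dimension. Suppose that for all $s$:*

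1. *$\mathfrak h(s)$ is stable under $\theta$ and has zero centralizer in $\mathfrak g$;*
2. *$Z_j'(s)\in\mathfrak h(s)$ for $j<k$;*
3. *no nonzero element fixed by $\theta$ commutes with $Z_0(s),\dots,Z_{k-1}(s)$.*

*Then $\mathfrak h(s)$ is constant.*

*Proof.* The compact Lie algebra $\mathfrak h(s)$ has zero center, so it is semisimple. Whitehead's lemma states that every derivation of a semisimple Lie algebra into a finite dimensional module is inner. Thus $D_s=[X,\cdot\,]$ for some $X\in\mathfrak g$, and $X$ is unique by (1).

The map $\theta$ commutes with differentiation and with $\pi_s$, hence with $D_s$. Uniqueness gives $\theta X=X$. By (2), $X$ commutes with $Z_j(s)$ for $j<k$. By (3), $X=0$, so $D_s=0$. ∎

### 3.2. Regular systems on compact groups

An element of a compact Lie algebra is *regular* if its centralizer is abelian. In $su(N)$ this means that its spectrum is simple. The use of root spaces in the next proof is standard in quantum control; see [2].

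**Theorem 3.3.** *Let $\mathfrak g$ be compact semisimple, and let $B:V\to\mathfrak g$ be analytic. Suppose that the values of $B$ generate $\mathfrak g$ and that one of them is regular. Then $B(b),B'(b),B''(b)$ generate $\mathfrak g$ for generic $b$.*

*Proof.* On some subinterval we can write $B(s)=\operatorname{Ad}_{g(s)}\Lambda(s)$, with $g$ smooth and $\Lambda(s)$ regular in a fixed Cartan subalgebra $\mathfrak t$. Shrink the interval so that $B,B',B''$ generate a subalgebra $\mathfrak h(s)$ of constant dimension. Shrink it again so that the set of root planes in which $\operatorname{Ad}_{g(s)}^{-1}B'(s)$ has a nonzero component is constant.

The common centralizer of $B(s)$ and $B'(s)$ is then $\operatorname{Ad}_{g(s)}\mathfrak t_0$, where $\mathfrak t_0\subset\mathfrak t$ is the common kernel of these roots. Take $T\in\mathfrak t_0$ and put $Z(s)=\operatorname{Ad}_{g(s)}T$.

Differentiating $[Z,B]=0$ gives $[Z',B]=0$, so $Z'\in\operatorname{Ad}_g\mathfrak t$. Also $Z'\in[\mathfrak g,Z]$, which is orthogonal to $\operatorname{Ad}_g\mathfrak t$. Hence $Z$ is constant. It commutes with all the values of $B$, and so it is zero.

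Lemma 3.2 now applies with $k=2$ and $\theta$ the identity. The constant algebra $\mathfrak h(s)$ contains all the values of $B$, so it equals $\mathfrak g$. Lemma 3.1 concludes the proof. ∎

### 3.3. Arbitrary degeneracy

Call $H$ *irreducible* if the matrices $H(\epsilon)$ have no common invariant subspace in $\mathbb C^N$ other than $0$ and $\mathbb C^N$. Either kind of controllability implies irreducibility.

**Theorem 3.4.** *Let $H$ be analytic, traceless and irreducible, and let $\omega$ be given by the table of Section 1.*

*(a) For generic $b\in V$, the matrices $iH(b),iH'(b),\dots,iH^{(\omega)}(b)$ generate $\mathcal L$.*

*(b) For generic $(a_1,\dots,a_\omega)\in V^\omega$, the matrices $iH_0,iH(a_1),\dots,iH(a_\omega)$ generate $\mathcal L$.*

We treat both parts together. For (a), put $Y_k=H^{(k)}$. For (b), put $Y_0\equiv H_0$ and $Y_k=H^{(k-1)}$ for $k\ge1$. In both cases $Y_0'\in\{0,Y_1\}$, and $Y_k'=Y_{k+1}$ for $k\geq1$.

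Let $\mathbb K=\mathbb R$ if $H$ is real, and $\mathbb K=\mathbb C$ otherwise. Let $\mathcal A_k(s)$ be the unital $\mathbb K$-algebra generated by $Y_0(s),\dots,Y_k(s)$. Let $\mathfrak h(s)$ be the Lie algebra generated by $iY_0(s),\dots,iY_\omega(s)$.

Fix a point $b$ at which all these algebras have maximal dimension and $Y_0(b)$ has degeneracy at most $d$. All but countably many points near $0$ qualify.

Let $\mathcal C_k$ be the commutant of $\mathcal A_k(b)$ in $M_N(\mathbb K)$, and let $\mathfrak c_k$ be the Lie algebra of its traceless skew-adjoint elements. The sequence $\mathcal C_k$ decreases. By irreducibility and Schur's lemma, it consists of the scalars for large $k$.

**Lemma 3.5.** *For each $k\ge1$ there is an $X_k\in\mathfrak c_{k-1}$, orthogonal to $\mathcal C_k$, such that*
$$\mathcal C_{k+1}=\{C\in\mathcal C_k:[C,X_k]=0\}.$$

*Proof.* Write $\mathcal A=\mathcal A_k(b)$, and let $D$ be the derivation (3.1) of $\mathcal A_k$ at $b$. It takes values in $\mathcal A_{k+1}(b)$ and commutes with the adjoint.

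Let $\Gamma$ be the compact group of unitary elements of $\mathcal A$. It contains $\mathrm{Id}-2P$ for every spectral projection $P$ of a generator, so it spans $\mathcal A$. With the normalized Haar measure, set
$$X=\int_\Gamma D(u)u^{-1}\,du,\qquad X_k=X-\int_\Gamma uXu^{-1}\,du .$$
Both matrices lie in $\mathcal A_{k+1}(b)$, and they are skew-adjoint because $D(uu^\dagger)=0$.

For $v\in\Gamma$, the substitution $u\mapsto vu$ gives $X=D(v)v^{-1}+vXv^{-1}$. Therefore $D=[X,\cdot\,]$ on $\mathcal A$. The second integral is the orthogonal projection of $X$ onto $\mathcal C_k$. Hence $D=[X_k,\cdot\,]$ as well, and $X_k$ is orthogonal to $\mathcal C_k$. In particular, $X_k$ is traceless.

For $j<k$ we have $D(Y_j(b))=0$, so $X_k\in\mathfrak c_{k-1}$. Finally, $Y_{k+1}(b)-[X_k,Y_k(b)]\in\mathcal A$. Thus $\mathcal A_{k+1}(b)$ is generated by $\mathcal A$ and $X_k$. ∎

The next lemma is the main step. It bounds the length of a chain with this structure.

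**Lemma 3.6.** *We have $\mathfrak c_{\omega-1}=0$.*

*Proof.* Suppose the contrary. Put $m=\omega-1$ and reverse the indices:
$$\mathcal D_j=\mathcal C_{m-j},\qquad \mathfrak d_j=\mathfrak c_{m-j},\qquad 0\le j\le m.$$
These sequences increase, and $\mathfrak d_0\ne0$. Each $\mathcal D_j$ is semisimple. Under its action $\mathbb K^N$ is an orthogonal sum of simple modules, and every simple module occurs.

Let $n_j$ be the largest $\mathbb K$-dimension of a simple $\mathcal D_j$-module. The sequence $n_j$ is nondecreasing. Since $\mathcal D_m$ is the commutant of $Y_0(b)$, we have $n_m\le d$. We shall contradict this inequality.

*Step 1: four properties of the chain.* In (i) and (ii) we have $j<m$, and we write $k=m-j$.

**(i)** *An element of $\mathcal D_j$ that is central in $\mathcal D_{j+1}$ is scalar.*

All the $X_l$ with $l\ge k$ lie in $\mathcal C_{k-1}=\mathcal D_{j+1}$. The element commutes with them, so by Lemma 3.5 it lies in every $\mathcal C_l$.

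**(ii)** *No nonzero ideal of $\mathfrak d_{j+1}$ is contained in $\mathfrak d_j$.*

Suppose that an ideal $\mathfrak i$ of $\mathfrak c_{k-1}$ lies in $\mathfrak c_l$, with $l\ge k$. The element $X_l\in\mathfrak c_{k-1}$ is orthogonal to $\mathfrak i$, and an ideal of a compact Lie algebra commutes with its orthogonal complement. Hence $\mathfrak i\subset\mathfrak c_{l+1}$. By induction, $\mathfrak i=0$.

In particular, the inclusions $\mathcal D_j\subset\mathcal D_{j+1}$ are strict, and $\mathfrak d_1$ is not abelian (when $m\geq1$).

**(iii)** *If $n_j=n_{j+1}$, then $\mathcal D_j$ is a simple algebra, and every simple $\mathcal D_{j+1}$-module remains simple under $\mathcal D_j$. All later $n_l$ are multiples of $n_j$.*

Let $W$ be a simple $\mathcal D_j$-module of dimension $n_j$, and let $q\in\mathcal D_j$ be the corresponding central idempotent. By dimension, a simple $\mathcal D_{j+1}$-module either restricts to $W$ or contains no copy of $W$. So $q$ acts on it as $1$ or $0$. Thus $q$ is central in $\mathcal D_{j+1}$, and $q=\mathrm{Id}$ by (i). All three assertions follow.

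**(iv)** *Suppose that $n_j=\dots=n_{j+p}=n$ with $p\ge1$. If $\mathbb K=\mathbb C$, then $p=1$. If $\mathbb K=\mathbb R$, then $p\le3$ and $2^{p-1}$ divides $n$.*

Let $W\subset\mathbb K^N$ be any simple $\mathcal D_{j+p}$-submodule. By (iii), the algebras $\mathcal D_j,\dots,\mathcal D_{j+p-1}$ act faithfully and irreducibly on $W$. By the double commutant theorem, their commutants in $\operatorname{End}_{\mathbb K}W$ form a strictly decreasing chain of $p$ division algebras over $\mathbb K$.

Over $\mathbb C$ this forces $p=1$. Over $\mathbb R$ the possible dimensions are $4,2,1$. So $p\le3$, and the commutant $\Delta$ of $\mathcal D_j$ has dimension divisible by $2^{p-1}$. Since $W$ is a vector space over $\Delta$, this proves (iv).

*Step 2: the complex case.* We have $n_0\ge1$, and $n_1\ge2$ because $\mathfrak d_1$ is not abelian. This settles $d=1$, where $m=1$.

Before the first repetition in the sequence, $n_l\ge l+1$. The first repeated value $n$, if there is one, is at least $2$, and its last index is at most $n$. Later values are multiples of $n$, and each is taken at most twice. Hence $n_l\ge l$ for all $l$. For $d\ge2$ we have $m=d+1$, so $n_m>d$.

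*Step 3: the real case.* We prove that
$$n_l\ge l+2\quad\text{for all } l,\text{ except that possibly } n_2=3. \tag{3.2}$$
This suffices. If $d\ne3$, then $m=d-1\ne2$ and $n_m\ge d+1$. If $d=3$, then $m=3$ and $n_m\ge5$.

We have $n_0\ge2$ because $\mathfrak d_0\ne0$. We have $n_1\ge3$ because otherwise $\mathfrak d_1$ would lie in a sum of copies of $so(2)$. If no value is repeated, (3.2) follows.

Otherwise let $n=n_j=\dots=n_{j+p}$ be the first repeated value, with $p$ maximal. Then $n\ge3$ and $2\le n_0<\dots<n_j=n$. Take $W$ and $\Delta$ as in (iv). For $l\le j$, every simple $\mathcal D_l$-module occurs in $W$, because the action is faithful.

**Suppose first that $n\ge4$.** We claim that $n_0,\dots,n_j$ omit at least $p$ of the integers $2,\dots,n$.

*Case $p=1$.* If no integer is omitted, then $j\geq2$, $n_{j-1}=n-1$ and $n_{j-2}=n-2\ge2$. The skew-symmetric matrix $X=X_{m-j}\in\mathcal D_{j+1}$ commutes with $\mathcal D_{j-1}$. It is nonzero because $\mathcal D_{j-1}\ne\mathcal D_j$. Choose $W$ so that $X|_W\ne0$.

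Under $\mathcal D_{j-1}$, the space $W$ is the sum of a simple module $W_1$ of dimension $n-1$ and a line. The matrix $X$ preserves both summands. Being skew-symmetric, it vanishes on the line. By Schur's lemma it is therefore invertible on $W_1$.

Under $\mathcal D_{j-2}$, the space $W_1$ is in turn the sum of a simple module of dimension $n-2$ and a line. Again $X$ preserves this line and vanishes on it, which contradicts invertibility.

*Case $p\ge2$, $n=4$.* Both $\mathcal D_j$ and $\mathcal D_{j+1}$ act faithfully on $W\cong\mathbb R^4$, and $\Delta$ is $\mathbb C$ or the quaternions. Thus $\mathfrak d_j$ is a standard $u(2)$ or $sp(1)$ in $so(4)$. In either case it contains one of the two simple ideals of $so(4)$. Since $\mathfrak d_{j+1}\subset so(4)$, this contradicts (ii), and the case does not occur.

*Case $p\ge2$, $n\ge6$.* For $l\le j$, a simple $\mathcal D_l$-module that occurs only once in $W$ is stable under $\Delta$. Its dimension is then divisible by $2^{p-1}$. This applies in particular to modules of dimension greater than $n/2$.

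- If $p=3$, then $n\ge8$, and $n-1,n-2,n-3$ are omitted.
- If $p=2$ and $n\ge8$, then $n-1$ and $n-3$ are omitted.
- If $p=2$ and $n=6$, then $5$ is omitted. If $4$ occurs, then $W$ splits into summands of dimensions $4$ and $2$. A three-dimensional simple module of a smaller algebra of the chain could then occur only once, so $3$ is omitted.

The claim is proved, and it says that $n\ge j+p+2$. Hence (3.2) holds up to the index $j+p$. Later values are multiples of $n\ge4$, and each is taken at most four times, so the inequality persists.

**Suppose now that $n=3$.** Then $p=1$ and $j\le1$, so the value $3$ has index at most $2$. Here $\mathcal D_j\cong M_3(\mathbb R)$. By (iii) and strictness, $\mathcal D_{j+1}$ is a sum of at least two copies of $M_3(\mathbb R)$.

If the value $6$ were taken three times, the first corresponding algebra would be $M_3(\mathbb C)$, by the proof of (iv). That algebra has real dimension $18$ and cannot strictly contain $\mathcal D_{j+1}$. So the value $6$ has index at most $4$.

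All later values are multiples of $3$. The odd ones are taken at most twice, and the even ones at most four times. By induction on $a\geq1$, the value $6a$ has index at most $6a-2$, and the value $6a+3$ has index at most $6a$. This proves (3.2). ∎

*Proof of Theorem 3.4.* By Lemma 3.6, $X_k=0$ for all $k\ge\omega$. By Lemma 3.5, $\mathcal C_\omega$ therefore consists of the scalars. It follows that $\mathfrak h(b)$ has zero centralizer in $su(N)$. In the real case, this is seen by separating the real and imaginary parts of a commuting matrix.

This property and the equality $\mathfrak c_{\omega-1}=0$ both express the injectivity of a linear map, so they persist near $b$.

Apply Lemma 3.2 with $\mathfrak g=su(N)$, $Z_j=iY_j$ and $k=\omega$. Take for $\theta$ complex conjugation in the real case, and the identity otherwise. We find that $\mathfrak h(s)$ is constant near $b$. Since it contains $iH(s)$ for all such $s$, it equals $\mathcal L$. Part (a) follows from Lemma 3.1.

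For (b), we have shown that $iH_0,iH(b),\dots,iH^{(\omega-1)}(b)$ generate $\mathcal L$. Generating $\mathcal L$ is an open condition on tuples in $\mathcal L$, so the derivatives may be replaced by difference quotients with a small step $h$. Thus
$$iH_0,\ iH(b),\ iH(b+h),\ \dots,\ iH(b+(\omega-1)h)$$
generate $\mathcal L$. Lemma 3.1, applied on $V^\omega$, concludes the proof. ∎

## 4. Applications to finite-level systems

We now translate Theorem 3.4 for each of the two notions of controllability, and show that the orders cannot be lowered.

### 4.1. Density matrix

**Theorem 4.1.** *For the analytic Hamiltonian (2.1), the following are equivalent:*

1. *the system is density matrix controllable;*
2. *its truncation of order $\omega$ is density matrix controllable at every bias outside a discrete subset of $V$;*
3. *for generic $(a_1,\dots,a_\omega)\in V^\omega$, it is density matrix controllable by controls with values in $\{0,a_1,\dots,a_\omega\}$.*

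*Proof.* If (1) holds, then $\mathcal L=su(N)$, and Theorems 3.4 and 2.2 give (2) and (3). Conversely, the Lie algebras of the systems in (2) and (3) are contained in $\mathcal L$. ∎

This yields a test whose number of generators does not depend on $L$:

1. Compute the degeneracy $d$ of $H_0$ and read off $\omega$.
2. Draw $(a_1,\dots,a_\omega)$ from a probability density on $V^\omega$.
3. Compute the Lie algebra generated by the traceless parts of $iH_0,iH(a_1),\dots,iH(a_\omega)$.
4. Declare the system controllable if and only if this algebra has dimension $N^2-1$.

A positive answer is always correct, and a controllable system is rejected with probability zero.

**Theorem 4.2.** *Let $d\ge1$.*

*(a) In each of the real and Hermitian classes, there is a density matrix controllable analytic system of degeneracy $d$ whose truncation of order $\omega-1$ is not density matrix controllable at any bias.*

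*(b) In the real class for every $d$, and in the Hermitian class for $d=1,2$, there is a density matrix controllable analytic system of degeneracy $d$ that loses this property whenever the control is restricted to $0$ and $\omega-1$ other values.*

*Proof.* Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, let $E_{ab}$ be the matrix units, and put $R_{ab}=E_{ab}-E_{ba}$. Write $\mathrm{Sym}_n$ and $\mathrm{Herm}_n$ for the real symmetric and the Hermitian matrices. For $n\ge2$,
$$\mathfrak s_n=su(2)\otimes\mathrm{Sym}_n+\mathrm{Id}\otimes so(n)$$
is a proper subalgebra of $su(2n)$, a copy of $sp(n)$. On the other hand, $su(2)\otimes\mathrm{Herm}_n$ generates $su(2n)$, because $[i\sigma_3\otimes A,i\sigma_3\otimes B]=-\mathrm{Id}\otimes[A,B]$.

*The real class, $d\ne3$.* Take $N=d+1$, with coordinates indexed by $0,\dots,d$. Before removing the trace, set
$$H(\epsilon)=v(\epsilon)v(\epsilon)^T,\qquad v(\epsilon)=(1,\epsilon,\dots,\epsilon^d)^T.$$
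Then $H_0=E_{00}$ has degeneracy $d$, and the coefficient of $\epsilon^k$ is $\sum_{a+c=k}E_{ac}$. If the Lie algebra contains $u(k)$ on the first $k\le d$ coordinates, then it contains $i(E_{0k}+E_{k0})$, and hence $u(k+1)$. By induction, the system is controllable.

Any $d$ values of $H$ have a common nonzero null vector. So do $H(b),\dots,H^{(d-1)}(b)$: take a vector orthogonal to $v(b),\dots,v^{(d-1)}(b)$. This proves (a) and (b) in this case.

*The Hermitian class, $d=1$.* Take
$$H(\epsilon)=(2\sigma_3+\epsilon^3\sigma_1+\epsilon^4\sigma_2)\otimes\mathrm{Id}+\sigma_3\otimes(\sigma_1+\epsilon\sigma_2+\epsilon^2\sigma_3).$$
The eigenvalues of $H_0$ are $\pm1,\pm3$. The coefficients generate first $su(2)\otimes\mathrm{Id}$ and then $su(2)\otimes\mathrm{Herm}_2$, so $\mathcal L=su(4)$.

Any two Hermitian $2\times2$ matrices can be made simultaneously real by a unitary conjugation. Hence any two values of $iH$, and likewise $iH(b)$ and $iH'(b)$, lie in a conjugate of $\mathfrak s_2$. This proves (a) and (b) in this case.

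*A construction for the remaining cases of (a).* Let $Z_0,\dots,Z_\omega$ be skew-adjoint, with $[Z_j,Z_k]=0$ for $|j-k|\ge2$. Put
$$A=Z_1+\dots+Z_\omega,\qquad iH(\epsilon)=e^{\epsilon A}Z_0e^{-\epsilon A},$$
and let $\mathfrak k_j$ be the Lie algebra generated by $Z_0,\dots,Z_j$. For $j<\omega$,
$$[A,Z_j]\in[Z_{j+1},Z_j]+\mathfrak k_j .$$
This has two consequences.

- We have $[A,\mathfrak k_j]\subset\mathfrak k_{j+1}$. So the Lie algebra of the truncation of order $\omega-1$ at $b$ lies in $e^{bA}\mathfrak k_{\omega-1}e^{-bA}$.
- The algebra $\mathcal L$ contains $Z_0$ and is stable under $[A,\cdot\,]$. So $\mathfrak k_j\subset\mathcal L$ implies $[Z_j,Z_{j+1}]\in\mathcal L$.

In both uses below, $N=2d$, $Z_0=i\sigma_3\otimes\mathrm{Id}$ and $Z_1=i\sigma_2\otimes\mathrm{Id}$. Thus $H_0$ has degeneracy $d$.

*The Hermitian class, $d\ge2$, part (a).* Take
$$Z_2=i\sigma_3\otimes E_{11},\qquad Z_{k+2}=\mathrm{Id}\otimes R_{k,k+1}\ \ (1\le k<d),\qquad Z_{d+2}=i\,\mathrm{Id}\otimes E_{dd}.$$
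Then $\mathfrak k_{d+1}\subset\mathfrak s_d$, so no truncation of order $d+1$ is controllable.

For $j\le d$, the matrix $[Z_j,[Z_j,Z_{j+1}]]$ is a nonzero multiple of $Z_{j+1}$. By induction, $\mathcal L$ contains $\mathfrak k_{d+1}$, and then also
$$[Z_{d+1},Z_{d+2}]=i\,\mathrm{Id}\otimes(E_{d-1,d}+E_{d,d-1}).$$
Therefore $\mathcal L$ contains $\mathrm{Id}\otimes su(d)$ and $su(2)\otimes E_{11}$. It then contains $su(2)\otimes\mathrm{Herm}_d$, so $\mathcal L=su(2d)$.

*The real class, $d=3$, part (a).* Take
$$Z_2=\sigma_3\otimes R_{12},\qquad Z_3=\mathrm{Id}\otimes R_{23},\qquad Z_4=\mathrm{Id}\otimes R_{12}.$$
The matrix $A$ is real, so $H$ is real. Conjugation by $\mathrm{Id}\otimes\operatorname{diag}(i,1,1)$ maps $\mathfrak k_3$ into $\mathfrak s_3$, so no truncation of order $3$ is controllable.

Here $[Z_j,[Z_j,Z_{j+1}]]$ is a nonzero multiple of $Z_{j+1}$ for all $j\le3$, so $\mathcal L\supset\mathfrak k_4$. This algebra contains $su(2)\otimes\mathrm{Id}$ and all the $\sigma_a\otimes R$ with $R\in so(3)$. It also contains
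$$[\sigma_1\otimes R,\sigma_2\otimes R]=2i\sigma_3\otimes R^2 .$$
The squares $R^2$ span $\mathrm{Sym}_3$. Hence $\mathcal L\supset su(2)\otimes\mathrm{Herm}_3$, and $\mathcal L=su(6)$.

*The real class, $d=3$, part (b).* Choose an analytic curve $U$ in $SO(3)$ whose values span $M_3(\mathbb R)$. For example, take the exponential of a polynomial that interpolates logarithms of nine linearly independent rotations. Set
$$H(\epsilon)=\begin{pmatrix}\mathrm{Id}&\epsilon U(\epsilon)\\ \epsilon U(\epsilon)^T&-\mathrm{Id}\end{pmatrix}.$$
The span of the $iH(\epsilon)$ contains $i\sigma_3\otimes\mathrm{Id}$, $i\sigma_1\otimes\mathrm{Sym}_3$ and $\sigma_2\otimes so(3)$. As before, $\mathcal L=su(6)$.

Given three values $a_j$, represent the rotations $U(a_j)$ by unit quaternions $q_j$. The three linear equations $\operatorname{Re}(rq_j)=0$ have a solution $r$ of norm one. If $Q$ is the rotation represented by $r$, each $QU(a_j)$ is a half-turn, hence symmetric. Conjugation by $\operatorname{diag}(Q,\mathrm{Id})$ then maps $iH_0$ and the three $iH(a_j)$ into $\mathfrak s_3$.

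*The Hermitian class, $d=2$, part (b).* Let $\gamma_0,\dots,\gamma_4$ be anticommuting Hermitian involutions of $\mathbb C^4$, and put $H(\epsilon)=\sum_j\epsilon^j\gamma_j$. The $i\gamma_j$ and their commutators span $su(4)$. Four real linear combinations of the $i\gamma_j$ generate a Lie algebra of dimension at most $4+6=10$. ∎

In the Hermitian class with $d\ge3$, we have determined the optimal order but not the optimal number of nonzero values. By Theorem 4.1 and the example $vv^T$, which is valid for every $d$, that number lies between $d$ and $d+2$.

**Remark 4.3.** Analyticity cannot be weakened to smoothness. Let $H_0$ be diagonal with simple spectrum, let $\mu_k=E_{k,k+1}+E_{k+1,k}$ for $k<N$, and let the $F_k$ be nonzero smooth functions with disjoint supports away from $0$. The system is controllable, but irreducibility alone requires $N-1$ nonzero values.

### 4.2. Wave function

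**Theorem 4.4.** *Theorem 4.1 remains true with wave function controllability in place of density matrix controllability. In the real class with $d\ne3$, both the order and the number of values are optimal for this notion too.*

*Proof.* A wave function controllable system is irreducible. By Theorem 3.4, the truncated and restricted systems generically have the same Lie algebra $\mathcal L$, and Theorem 2.2 applies. The converse follows from the inclusion of their Lie algebras in $\mathcal L$. For optimality, the common null vector in the example $vv^T$ also prevents wave function controllability. ∎

**Remark 4.5.** The comparison made in [12] between one non-linear control and several independent ones can now be used in the opposite direction. Suppose that $H_0+u_1\mu_1+\dots+u_L\mu_L$, with independent controls, is controllable in either sense. Apply Theorem 3.4(b) to $H_0+\sum_k\epsilon^k\mu_k$, and then Lemma 3.1 to the coefficients of the resulting combinations. This shows that $\omega$ generic fixed linear combinations of the $\mu_k$ already control the system. In particular, one input suffices when the matrices are real symmetric and $H_0$ has simple spectrum. This is a quantum counterpart of Wonham's reduction to one input for linear systems with cyclic drift [13].
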